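# Exact Minimal Sensing Is Undecidable Under Correlated Two-State Markov Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensing cost of a specification is the infimum of the expected number of input signals per step that a transducer reads in order to satisfy the specification on all inputs. Almagor, Kupferman, and Velner showed how to compute it for every ω-regular specification when the inputs are drawn uniformly and independently in each step.

We show that their result does not extend to the simplest form of dependence between steps. Let the input signals be independent copies of one two-state Markov chain with positive transition probabilities. For every such chain whose successive values are correlated, however weakly, it is undecidable whether a safety specification with ten input signals has sensing cost below $1/2$.

This follows from an effective characterization. The sets of correlated chains under which a fixed ω-regular specification has cost below a fixed rational threshold are exactly the effectively open sets of correlated chains. All of them arise from safety specifications with ten input signals. For rational chains, the cost can still be approximated to any precision, and it can be computed exactly if the chain is uncorrelated. The results hold both for finite transducers and for unrestricted ones.

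## 1 Introduction

*Synthesis* turns a specification over input and output signals into a transducer that satisfies it on every input sequence [16]. Correct transducers differ in quality, and one measure of quality is *sensing*: the average number of input signals read per step [1, 2]. The specification is a hard constraint, which must hold on all inputs. Sensing is minimized in expectation over random inputs.

Almagor, Kupferman, and Velner [3] solved this problem for all ω-regular specifications. They reduce it to minimizing the expected mean cost in a finite Markov decision process (MDP) while surely satisfying a parity condition. This gives the exact sensing cost in exponential time for deterministic parity automata, and in doubly-exponential time for LTL. They describe the environment by one distribution per step, which they take to be uniform for simplicity.

Signals that come from a physical environment tend to persist, so it is natural to ask whether the solution tolerates dependence between steps. We consider a very mild form of it. Each signal switches from $0$ to $1$ with probability $\alpha$ and from $1$ to $0$ with probability $\beta$, where $0<\alpha,\beta<1$. The signals are independent of each other, the system cannot affect them, and reading a signal reveals its entire state. Successive values have correlation $\lambda=1-\alpha-\beta$. The setting of [3] is the point $\alpha=\beta=1/2$.

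We prove that for every fixed chain with $\lambda\ne0$, it is undecidable whether a safety specification with ten input signals has sensing cost below $1/2$. For rational chains this is the exact boundary, since the problem is decidable when $\lambda=0$.

Our main theorem describes how the answer can depend on the chain. A set of chains is *effectively open* if it is the union of a computably enumerable family of rational discs. We show that, off the line $\lambda=0$, the regions in which a specification has cost below a rational threshold are exactly the effectively open sets. Thus the problem is undecidable also for one fixed specification, with the chain as input. Also, a transducer can be optimal for 99% of all chains and yet be suboptimal for every correlated chain with computable probabilities.

The proof uses an unread signal as a clock. After $n$ steps the signal retains a bias proportional to $\lambda^n$, and a specification can turn this bias into an expected number of forced readings. The transducer stores the counters of a Minsky machine in the lengths of its delays, and pays for every incorrect update.

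There are three obstacles. The transducer sees the random outcomes and may adapt its delays to them. It may read a clock early, which no specification can forbid. Finally, the payment for an incorrect update vanishes as the delays grow, so the reward for halting must vanish faster. We do not know whether ten signals are needed.

### 1.1 Related Work

Sensing was introduced by Almagor, Kuperberg, and Kupferman [1], who also solved minimal-sensing synthesis for safety specifications under uniform inputs [2].

The closest negative result is due to Grigore and Kiefer [10]. They minimize the expected total number of observations of a monitor for a labeled Markov chain. They prove undecidability for general chains, and give a polynomial algorithm for chains in which each letter identifies the state.

For partially observable MDPs, the long-run average value cannot be approximated in general [14]. For ergodic unobservable MDPs it can be approximated, but its threshold problem is undecidable [7]. Approximation is also possible for revealing models [4]. The undecidability proofs in these works use hidden dynamics designed for the reduction. In our setting the hidden dynamics are prescribed in advance and consist of ten identical uncontrolled bits.

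Independent two-state chains that are revealed when probed are the arms of the Feedback bandit problem. The description of the available knowledge by last values and ages is standard there [11]. In fully observable parametric MDPs, threshold regions for reachability are semialgebraic [12].

We borrow three ideas. Testing equality by a squared difference is classical for probabilistic automata (see [9]). Encoding counters in time and charging for incorrect updates comes from weighted timed games [6], and balancing these charges against a small gain appears in [5]. Paths with equal transition counts, which we use in Lemma 2, are used by Elias [8] to extract unbiased bits from a Markov chain.

## 2 Sensing Markov Inputs

A *transducer* over finite sets $I$ and $O$ of signals is $\mathcal T=\langle I,O,Q,q_0,\delta,\rho\rangle$, with $\delta:Q\times2^I\to Q$ and $\rho:Q\to2^O$. It is *finite* if $Q$ is finite. In step $t\ge0$ it receives $i_t\in2^I$, moves to $q_{t+1}=\delta(q_t,i_t)$, and outputs $o_t=\rho(q_{t+1})$.

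A specification is a deterministic parity automaton (DPW) $\mathcal A$ over $2^{I\cup O}$. It is a *safety automaton* if it accepts exactly the words whose run avoids a rejecting sink. The transducer *realizes* $\mathcal A$ if $(i_t\cup o_t)_{t\ge0}$ is accepted for every input sequence.

A signal $a\in I$ is *sensed* in $q$ if $\delta(q,i\setminus\{a\})\ne\delta(q,i\cup\{a\})$ for some $i$. The successor of $q$ depends only on the signals sensed in $q$, since the others can be changed one at a time. A *reading* is a pair $(a,t)$ such that $a$ is sensed in $q_t$. Let $\mathit{reads}_m$ be the number of readings with $t<m$.

A *chain* is a point $P=(\alpha,\beta)\in(0,1)^2$. We identify it with the stochastic matrix on $\{0,1\}$ in which $P(0,1)=\alpha$ and $P(1,0)=\beta$. Let $\lambda=1-\alpha-\beta$. The chain is *correlated* if $\lambda\ne0$. Under $P$, the input signals are independent stationary Markov chains with matrix $P$, and
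$$\mathit{scost}_P(\mathcal T)=\limsup_{m\to\infty}\tfrac1m\,\mathbb E[\mathit{reads}_m].$$
We write $\mathit{scost}_P(\mathcal A)$ for the infimum over the transducers that realize $\mathcal A$, and $\mathit{scost}^{\rm fin}_P(\mathcal A)$ for the infimum over the finite ones.

Let $\mathcal H_t$ be the history of the readings before step $t$, with their values. It determines $q_t$ and all earlier outputs. The following standard fact is proved in Appendix A.1.

**Lemma 1.** *Given $\mathcal H_t$, the signals from step $t$ onwards are independent Markov chains with matrix $P$. If a signal was last read in step $s<t$ and had value $x$, then its value in step $t$ has distribution $P^{t-s}(x,\cdot)$.*

**Effectively Open Sets.** A set $U$ of chains is *effectively open* if $U=(0,1)^2\cap\bigcup_eD_e$, where $D_0,D_1,\ldots$ are open discs with rational centers and radii that are enumerated by an algorithm. The enumeration may be finite or empty, and $U$ is given by the algorithm.

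## 3 Characterizing the Sensing Cost

In this section we determine the regions in which the sensing cost can lie below a threshold.

**Theorem 1.** *The following are equivalent for a set $V$ of correlated chains.*

1. *$V$ is effectively open.*
2. *$V=\{P\text{ correlated}:\mathit{scost}_P(\mathcal A)<\theta\}$ for a realizable DPW $\mathcal A$ and a rational $\theta$.*
3. *Statement 2 holds with $\theta=1/2$ and a safety automaton with ten input signals.*

*The same equivalence holds for $\mathit{scost}^{\rm fin}$.*

Clearly 3 implies 2. Section 3.1 shows that 1 implies 3, and Section 3.2 shows that 2 implies 1.

### 3.1 The Lower Bound

**Theorem 2.** *Given an effectively open set $U$, one can construct a safety automaton $\mathcal A_U$ with ten input signals and a finite transducer $\mathcal T_0$ that realizes it, such that the following hold for every chain $P$.*

1. *$\mathit{scost}_P(\mathcal T_0)=1/2$.*
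2. *If $P$ is correlated and $P\in U$, then some finite transducer realizes $\mathcal A_U$ with cost below $1/2$.*
3. *Otherwise, every transducer that realizes $\mathcal A_U$, finite or not, has cost at least $1/2$.*

Intuitively, $\mathcal A_U$ forces one reading per two steps, adjusted from time to time by a positive or negative *fee*. The expected fees add up to a sum of squares and one small additional term. The squares vanish when the delays of the transducer follow a run of a counter machine. The machine computes a disc of $U$, and the additional term is negative in expectation when $P$ lies in this disc.

We use the polynomials
$$\mu=\lambda^2,\qquad \kappa=\alpha\beta,\qquad \eta=\alpha\beta(1-\alpha)(1-\beta).$$
We have $1-\lambda\ge2\sqrt{\alpha\beta}$ and $1+\lambda\ge2\sqrt{(1-\alpha)(1-\beta)}$. Multiplying these inequalities gives
$$0<\eta\le(1-\mu)^2/16\le1/16.\tag{1}$$

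**Clocks and Fees.** Define $u(0,0)=u(1,1)=\alpha\beta$, $u(0,1)=-\beta^2$, and $u(1,0)=-\alpha^2$. The vector $\psi=(\alpha,-\beta)$ satisfies $P\psi=\lambda\psi$, and $u(x,y)=\kappa\psi(y)/\psi(x)$. Hence, for both values of $x$,
$$\sum_yP^n(x,y)\,u(x,y)=\kappa\lambda^n.\tag{2}$$
Two successive readings of a signal thus measure the time between them. The specification does not know $P$, so it treats $u(x,y)$ as a formal polynomial. The next lemma converts polynomials into integer fees.

**Lemma 2.** *For every $R\in\mathbb Z[\alpha,\beta]$ one can compute $\ell$ and a function $\mathit{fee}_R:\{0,1\}^{\ell+1}\to\mathbb Z$ such that, for every $P$, a Markov chain $c_0,c_1,\ldots$ with matrix $P$ satisfies*
$$\mathbb E[\mathit{fee}_R(c_0,\ldots,c_\ell)\mid c_0]=\eta R(P).$$

*Proof.* The polynomial $R$ is an integer combination of terms $(1-\alpha)^i(1-\beta)^j$, so it suffices to treat one such term. Take the indicator of the event that the sequence starts with $0^{i+2}1^{j+2}0$ or with $1^{j+2}0^{i+2}1$. For either value of $c_0$, this event has probability $\alpha\beta(1-\alpha)^{i+1}(1-\beta)^{j+1}$. ∎

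**Labeled Machines.** We use deterministic two-counter machines that access their counters in turns. Such a machine has finitely many states, including an initial state $s_1$ and a different halting state. Every state $s$ has a label
$$\mathit{lab}(s)\in\{0,\pm1,\pm\alpha,\pm\beta,\pm\alpha^2,\pm\beta^2\}.$$

The run on input $n\in\mathbb N$ starts with $n_1=n$ and $n_2=0$. If $s_j$ is not halting, then $s_j$ and the truth value of $n_j=0$ determine a state $s_{j+1}$ and an update $d_j\in\{-1,0,1\}$, with $d_j\ge0$ when $n_j=0$. We then set
$$n_{j+2}=n_j+d_j.\tag{3}$$
So odd indices hold one counter and even indices hold the other. If the run halts after $N$ transitions, its *value* is the polynomial $\mathit{val}_n=\sum_{j=1}^N\mathit{lab}(s_j)$.

**Lemma 3.** *Given an effectively open set $U$, one can construct a labeled machine such that $P\in U$ iff the machine halts on some input $n$ with $\mathit{val}_n(P)<0$.*

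The machine computes a disc and writes out its defining polynomial, with the coefficients in unary. The details are in Appendix A.2. We fix this machine from now on.

**The Specification.** The input signals are a signal $c$ and nine *clocks*,
$$a_0,a_1,\quad b_0,b_1,\quad g_0,g_1,g_2,g_3,\quad h.$$
The output signals are $\mathit{go}$ and a copy of each input signal. In every step, $\mathcal A_U$ demands an *echo* of some input signals, and it rejects if one of them differs from its copy in that step. This is the only way to reject. Apart from this check, its transitions depend only on the outputs.

A transducer that realizes $\mathcal A_U$ must sense every demanded signal. Otherwise, flipping that signal would leave the output unchanged, and one of the two computations would be rejected.

Time is divided into blocks of two kinds. A *wait* has two steps and demands $c$ in the first. A *checkpoint* has $2K$ steps, for a constant $K$ fixed below.

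Blocks form *rounds*, and rounds form *epochs*. The rounds of an epoch are numbered $-1,0,1,2,\ldots$. Round $j$ consists of $n_j$ waits followed by checkpoint $j$. For $j\in\{-1,0,2\}$, the automaton imposes $n_j=0$. In the other rounds, the value of $\mathit{go}$ in the last step of the preceding block decides whether the next block is a wait or the checkpoint. The transducer may wait forever.

In every epoch the automaton simulates the control of the machine from $s_1$. In round $j\ge1$ it takes transition $j$, using the actual number $n_j$ of waits for the zero test. It does not check (3). Let $N\ge1$ be the number of transitions taken before the halting state is reached, with $N=\infty$ if it is never reached. No transitions are taken in rounds $N+1$ and $N+2$, after which a new epoch starts. Put $d_0=0$ and
$$f_j=2+d_{j-1}+d_j\in\{0,\ldots,4\}\qquad(1\le j\le N).$$

Let $t_j$ be the first step of checkpoint $j$. The checkpoint proceeds as follows, for a constant $\ell\ge2$.

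1. In step $t_j$ it demands $a_{j\bmod2}$, $b_{j\bmod2}$, and $g_{j\bmod4}$. If $j=-1$ or $j=N+2$, it also demands $h$.
2. It demands $c$ in steps $t_j,\ldots,t_j+\ell$. Its fee $F$ is $\mathit{fee}_{R_j}$ applied to these echoes, for the polynomial $R_j$ defined below.
3. It demands $c$ in the following steps, until the total number of echoes in the checkpoint is $K+F$. It demands nothing in the remaining steps.

Each checkpoint also tosses a *coin*, which shows heads if the echo of $c$ changes twice in steps $t_j,t_j+1,t_j+2$. Given $\mathcal H_{t_j}$, this has probability $\kappa$. If exactly one of the checkpoints $1,\ldots,N$ shows heads, say checkpoint $j$, then the *selected label* $\Lambda$ is $\mathit{lab}(s_j)$. Otherwise $\Lambda=0$.

Let $u_a,u_b,u_g,u_h$ be the polynomials $u(x,y)$ for the clocks demanded in step $t_j$, where $x$ is the previous echo of the clock and $y$ is the current one. We set $R_{-1}=R_0=0$. For $j\ge1$, writing $[\cdot]$ for an indicator, we set
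$$R_j=[j\le N]\,\mu^{2f_j}u_au_b+[j\ge3]\left(\mu^4u_au_b-2\kappa\mu^{2+f_{j-2}}u_g\right)+[j=N+2]\,\kappa\eta\mu^{10}\Lambda u_h .$$
In the terms that are present, the previous echo belongs to the same epoch. It was made in step $t_{j-2}$ for $u_a$ and $u_b$, in step $t_{j-4}$ for $u_g$, and in step $t_{-1}$ for $u_h$.

Only finitely many polynomials $R_j$ can occur. We take $\ell$ large enough for all of them, let $B$ bound the absolute values of their fees, and set $K=B+\ell+5$. Then item 3 can always be carried out within the checkpoint.

The automaton is finite. It stores its position in the block, $j\bmod4$, $\min(j,3)$, whether the round has had a wait, the machine state, the number of rounds since halting, and the last four updates. It also stores a bounded number of echoes and the status of the label selection.

**From Sensing to Prices.** For $j\ge0$ we have $t_j-t_{j-1}=2(K+n_j)$. Define
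$$y_j=\lambda^{t_j-t_{j-2}}=\mu^{2K+n_{j-1}+n_j}\quad(j\ge1),\qquad W=\eta\mu^{10}\lambda^{t_{N+2}-t_{-1}}.$$
We call an epoch *complete* once checkpoint $N+2$ has started, and call $W\in[0,1]$ its *weight*. The *price* of checkpoint $j$ is $\pi_j=0$ for $j\le0$, and otherwise
$$\pi_j=[j\le N]\,\mu^{2f_j}y_j^2+[j\ge3]\left(\mu^4y_j^2-2\mu^{2+f_{j-2}}y_{j-2}y_j\right)+[j=N+2]\,W\Lambda .$$
Here all polynomials are evaluated at $P$. The history $\mathcal H_t$ determines whether a checkpoint starts in step $t$, and if so, its price. Let $\Pi_m$ be the sum of the prices of all checkpoints, in all epochs, that start before step $m$.

**Lemma 4.** *Every transducer that realizes $\mathcal A_U$ satisfies*
$$\mathbb E[\mathit{reads}_m]\ge m/2+\eta\kappa^2\,\mathbb E[\Pi_m]-2K.$$
*If it senses only demanded signals, then also $\mathbb E[\mathit{reads}_m]\le m/2+\eta\kappa^2\,\mathbb E[\Pi_m]+2K$.*

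*Proof.* The number of echoes in a block is half its length, plus the fee if the block is a checkpoint. At most one block is cut by step $m$, and $B\le K$. So the number of echoes before step $m$ is within $2K$ of $m/2+\sum F$, where the sum ranges over the checkpoints that start before $m$.

Call a reading *extra* if it is not demanded. Call checkpoint $j$ *spoiled* if a clock that appears in $R_j$ has an extra reading between its previous echo and step $t_j$. This event is determined by $\mathcal H_{t_j}$. An extra reading can spoil only the checkpoint that contains the next echo of the same signal. So the number of spoiled checkpoints that start before $m$ is at most the number of extra readings before $m$.

By Lemmas 1 and 2, the fee of checkpoint $j$ satisfies
$$\mathbb E[F\mid\mathcal H_{t_j}]=\eta\,\mathbb E[R_j(P)\mid\mathcal H_{t_j}].$$
Suppose the checkpoint is not spoiled. By Lemma 1 and (2), those of $u_a,u_b,u_g,u_h$ that appear in $R_j$ are conditionally independent, with respective means
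$$\kappa y_j,\qquad \kappa y_j,\qquad \kappa y_{j-2}y_j,\qquad \kappa\lambda^{t_j-t_{-1}}.$$
Hence $\mathbb E[F\mid\mathcal H_{t_j}]=\eta\kappa^2\pi_j$.

Suppose the checkpoint is spoiled. Since $|R_j(P)|\le5$ and $|\pi_j|\le5$, inequality (1) gives
$$\mathbb E[F\mid\mathcal H_{t_j}]\ge\eta\kappa^2\pi_j-10\eta\ge\eta\kappa^2\pi_j-1.$$
The loss of $1$ is covered by an extra reading. Summing over the possible starting steps $t<m$ proves the lower bound. Without extra readings no checkpoint is spoiled, which proves the upper bound. ∎

**From Prices to Runs.** For $1\le i\le N$, let
$$\mathit{test}_i=\left(\mu^2y_{i+2}-\mu^{f_i}y_i\right)^2 .$$
The term $\mu^{2f_i}y_i^2$ of this square is part of $\pi_i$, and its other two terms are part of $\pi_{i+2}$. The mixed term is measured by a separate clock that spans both intervals. This is why the square remains intact when the transducer chooses the second delay after seeing the earlier measurements.

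It follows that the prices in a complete epoch sum to
$$\sum_{i=1}^N\mathit{test}_i+W\Lambda .\tag{4}$$
In an epoch that is not yet complete, the prices so far sum to some tests and at most two terms $\mu^{2f_i}y_i^2$. So their sum is nonnegative.

A complete epoch is *faithful* if (3) holds for all $1\le j\le N$. A faithful epoch follows the run of the machine on $n_1$, and all its tests are $0$. For any epoch that has reached checkpoint $1$, let $W^*$ be the weight of the faithful epoch with the same $n_1$. If the machine does not halt on $n_1$, let $W^*=0$.

The next lemma shows that an incorrect update costs more than the transducer can gain, either by collecting a false reward or by escaping an unfavorable label.

**Lemma 5.** *Let $P$ be correlated. In a complete epoch that is not faithful, $\mathit{test}_i\ge W+W^*$ for some $i$.*

*Proof.* Let $i\ge1$ be the least index with $n_{i+2}\ne n_i+d_i$. Then $n_{i+1}=n_{i-1}+d_{i-1}$. For $i=1$ this holds because $n_0=n_2=d_0=0$.

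Consequently $\mu^2y_{i+2}$ and $\mu^{f_i}y_i$ are distinct integer powers of $\mu\in(0,1)$. They differ by at least $1-\mu$ times the larger of them. With $y=\max(y_i,y_{i+2})$, inequality (1) gives
$$\mathit{test}_i\ge(1-\mu)^2\mu^8y^2\ge16\,\eta\mu^8y^2 .$$

The interval from $t_{i-2}$ to $t_{i+2}$ lies between $t_{-1}$ and $t_{N+2}$. Thus
$$W\le\eta\mu^{10}y_iy_{i+2}\le\eta\mu^8y^2.$$
If the faithful epoch exists, it has the same waits through round $i+1$, and it has $\mu^{f_i-2}y_i$ in place of $y_{i+2}$. The same argument gives
$$W^*\le\eta\mu^{8+f_i}y_i^2\le\eta\mu^8y^2.\qquad∎$$

**Lemma 6.** *If $P$ is uncorrelated or $P\notin U$, then every transducer that realizes $\mathcal A_U$ satisfies $\mathbb E[\Pi_m]\ge-1$ for all $m$.*

*Proof.* If $\lambda=0$, all prices are $0$. So assume that $P$ is correlated and $P\notin U$. We assign to every checkpoint a number $\xi$ of conditional mean zero, and compare the prices with these numbers along each computation.

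Consider an epoch that has reached checkpoint $1$, and suppose the machine halts on $n_1$ after $N^*$ transitions. For $0\le j\le N^*$, keep the coins of checkpoints $1,\ldots,j$, and complete them to $N^*$ coins by fresh independent tosses with heads probability $\kappa$. Use these coins to select a label from the true run on $n_1$. Let $\Phi_j$ be $W^*$ times the expectation of this label over the fresh tosses. Then $|\Phi_j|\le W^*$, and by Lemma 3,
$$\Phi_0=W^*\kappa(1-\kappa)^{N^*-1}\mathit{val}_{n_1}(P)\ge0 .$$

If checkpoint $j$ occurs and $1\le j\le N^*$, we assign it $\xi=\Phi_j-\Phi_{j-1}$. All other checkpoints get $\xi=0$, including those of epochs in which the machine does not halt on $n_1$.

For $j\ge1$, the history $\mathcal H_{t_j}$ determines $n_1$ and the earlier coins, and coin $j$ shows heads with conditional probability $\kappa$. Hence $\mathbb E[\xi\mid\mathcal H_{t_j}]=0$. Let $\Xi_m$ be the sum of $\xi$ over the checkpoints that start before step $m$. Summing over the starting steps gives $\mathbb E[\Xi_m]=0$.

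Now fix a computation. The contribution of an epoch to $\Xi_m$ is either $0$ or $\Phi_j-\Phi_0$ for some $j$. So it is at most $W^*\le1$, if the epoch has reached checkpoint $1$, and it is $0$ otherwise. We compare it with the contribution to $\Pi_m$.

- A complete faithful epoch contributes $W\Lambda=\Phi_N$ to $\Pi_m$, and $\Phi_N-\Phi_0\le\Phi_N$ to $\Xi_m$.
- A complete epoch that is not faithful contributes at least $(W+W^*)-W=W^*$ to $\Pi_m$, by (4) and Lemma 5.
- At most one epoch is incomplete. It contributes at least $0$ to $\Pi_m$ and at most $1$ to $\Xi_m$.

Thus $\Pi_m\ge\Xi_m-1$ on every computation. Taking expectations completes the proof. ∎

*Proof of Theorem 2.* Let $\mathcal T_0$ sense exactly the demanded signals, echo them, and wait forever in round $1$. It is finite, realizes $\mathcal A_U$, and has cost $1/2$. This is item 1.

For item 3, Lemmas 4 and 6 give $\mathbb E[\mathit{reads}_m]\ge m/2-2K-1$ for every realizing transducer and every $m$.

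For item 2, use Lemma 3 to choose an input $n$ on which the machine halts with $\mathit{val}_n(P)<0$. Let $\mathcal T$ sense exactly the demanded signals, echo them, and repeat the faithful epoch with $n_1=n$. All its epochs have the same length $Z$, so $\mathcal T$ can be taken to be finite. They also have the same weight $W$, which is positive as $\lambda\ne0$. The coins are independent, since each has conditional heads probability $\kappa$ given the past. By (4) and Lemma 4,
$$\mathit{scost}_P(\mathcal T)=\frac12+\frac{\eta\kappa^3(1-\kappa)^{N-1}W}{Z}\,\mathit{val}_n(P)<\frac12 .\qquad∎$$

### 3.2 The Upper Bound

The saving in Theorem 2 is exponentially small in the length of an epoch. Small savings are unavoidable, since the cost can be approximated.

**Theorem 3.** *Given a realizable DPW $\mathcal A$ and $k\ge1$, one can compute finitely many functions in $\mathbb Q(\alpha,\beta)$, defined on all of $(0,1)^2$, whose minimum $v_k$ satisfies*
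$$v_k(P)-|I|/k\le\mathit{scost}_P(\mathcal A)\le v_k(P)$$
*for every chain $P$. One can also compute finitely many such functions whose minimum equals $\mathit{scost}_P(\mathcal A)$ for every uncorrelated $P$. Both statements also hold for $\mathit{scost}^{\rm fin}$.*

Intuitively, we force the transducer to read all signals once every $k$ steps. This adds at most $|I|/k$ to the cost and bounds the age of every reading. The problem then becomes a finite parity-MDP, to which the results of [3] apply. The proof is in Appendix B.

*Proof of Theorem 1.* Theorem 2 with $U=V$ shows that 1 implies 3, for both versions of the cost.

Assume 2. By Theorem 3, $V$ is the union of the sets $\{P:\lambda\ne0,\ r(P)<\theta\}$, where $r$ ranges over the functions computed for $k=1,2,\ldots$. Each of these sets is open and semialgebraic. Since the first-order theory of the reals is decidable, we can enumerate the rational discs whose intersection with $(0,1)^2$ lies in one of them. So $V$ is effectively open. ∎

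### 3.3 Comparison with Related Work

The reduction in [3] has a Boolean part, which ensures correctness for all values of the unread signals, and a probabilistic part, which evaluates the cost. Correlation leaves the Boolean part unchanged. In $\mathcal A_U$ this part is even trivial, as the transducer always knows the state of the automaton. The difficulty comes entirely from the unbounded ages of the readings. For this reason it does not affect the other application in [3], synthesis with penalties. There all inputs are seen, and it suffices to add the last input to the state of the MDP.

Our input process is non-hidden in the sense of [10], since each input letter identifies its state. For such processes, the near-optimal monitors of [10] do not depend on the exact transition probabilities. Theorem 2 shows that the situation is very different for transducers that choose outputs and read individual signals.

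## 4 Applications

We now apply Theorem 2 with a fixed environment and with a fixed specification. All statements hold for both $\mathit{scost}$ and $\mathit{scost}^{\rm fin}$. A realizing transducer is *optimal* if it attains the corresponding infimum.

The lower bounds also hold for LTL. Add an output signal for each non-rejecting state of $\mathcal A_U$, and describe the run by a formula $\varphi_0\wedge\mathsf G\varphi_1$, where $\varphi_0$ is Boolean and the only temporal operator in $\varphi_1$ is $\mathsf X$. The state is determined by the earlier outputs, so producing the new signals requires no sensing.

### 4.1 A Fixed Environment

**Theorem 4.** *Fix a chain $P$.*

1. *If $P$ is correlated, then it is undecidable whether a realizable safety automaton with ten input signals has sensing cost below $1/2$. It is also undecidable whether a given finite transducer that realizes it is optimal.*
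2. *If $P$ is rational, then deciding $\mathit{scost}_P(\mathcal A)<\theta$, for a DPW $\mathcal A$ and a rational $\theta$, is possible when $\lambda=0$ and is $\Sigma^0_1$-complete otherwise.*

*Proof.* Given a Turing machine, simulate it, and if it halts, enumerate a disc that contains $(0,1)^2$. Let $U$ be the resulting set. By Theorem 2, the machine halts iff $\mathit{scost}_P(\mathcal A_U)<1/2$, which holds iff $\mathcal T_0$ is not optimal. This proves item 1 and the hardness in item 2.

Realizability is decidable, and an unrealizable specification has infinite cost. For a realizable one, Theorem 3 gives the exact cost when $\lambda=0$. Otherwise we search for $k$ with $v_k(P)<\theta$. ∎

Thus, for a rational correlated chain, no computable function of the specification bounds the number of states needed to get below $1/2$ when this is possible. Such a bound would let us check the correctness and cost of all candidate transducers. Under uniform inputs, in contrast, every realizable safety specification has an optimal transducer of exponential size [2].

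### 4.2 A Fixed Specification

By Theorem 3, the uncorrelated chains for which the cost is below a threshold form finitely many intervals. Correlated chains behave differently.

**Theorem 5.**

1. *There is a fixed safety automaton $\mathcal A$ with ten input signals for which it is undecidable, given a rational $p\in(0,1)$, whether $\mathit{scost}_{(p,p)}(\mathcal A)<1/2$.*
2. *For every $\varepsilon>0$ there are a safety automaton with ten input signals and a finite transducer realizing it that is optimal for all chains outside a set of area at most $\varepsilon$, but is not optimal for any correlated chain with computable entries.*

*Proof.* For item 1, let $p_e=1/2-2^{-e-2}$ for $e\ge0$. Let $U$ be the union, over the indices $e$ of halting Turing machines, of the discs with center $(p_e,p_e)$ and radius $2^{-e-4}$. Each center is correlated and lies in no other disc. By Theorem 2, $\mathit{scost}_{(p_e,p_e)}(\mathcal A_U)<1/2$ iff machine $e$ halts.

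For item 2, we use a theorem of Kreisel and Lacombe [13]: the computable reals can be covered by a computably enumerable family of rational open intervals of total length at most $\varepsilon$. Let $U$ consist of the chains whose first coordinate lies in one of these intervals. Then $U$ is effectively open, has area at most $\varepsilon$, and contains every computable chain. By Theorem 2, $\mathcal A_U$ and $\mathcal T_0$ are as required. ∎

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 1

The signals sensed in a step are determined by the values read earlier. By induction on $t$, a given possible history therefore occurs iff the signals have the listed values in the listed steps. This event is an intersection of one event per signal, each concerning fixed steps before $t$. Conditioning on it preserves the independence of the signals. The Markov property of each signal gives the rest of the claim. ∎

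### A.2 Proof of Lemma 3

We use two results of Minsky [15]. First, programs with finitely many counters compute all partial computable functions. Second, a program with counters $r_1,\ldots,r_k$ can be simulated, instruction by instruction, by a two-counter machine. Between instructions, the machine holds $2^{r_1}3^{r_2}\cdots$ in its first counter and $0$ in its second. The simulation only multiplies by, divides by, and tests divisibility by the first $k$ primes. So an additional factor coprime to these primes does not affect it.

Consider the following program.

1. Clear all counters except the first, and call its value $e$.
2. Run the enumeration of $U$ until $D_e$ appears. Let $(\alpha_e,\beta_e)$ be its center and $\rho_e$ its radius.
3. Compute a positive multiple of $(\alpha-\alpha_e)^2+(\beta-\beta_e)^2-\rho_e^2$ that has integer coefficients.
4. For each $M\in\{1,\alpha,\beta,\alpha^2,\beta^2\}$ with coefficient $z$, execute $|z|$ times a dummy instruction labeled $\operatorname{sign}(z)M$. Then halt.

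Our machine increments its first counter and then simulates this program. A dummy instruction becomes one transition from a state with the same label. All other states have label $0$. We insert idle transitions, with update $0$ and label $0$, so that the counters are accessed in turns.

On input $n$, the number $e$ is the exponent of $2$ in $n+1$, so every $e$ occurs. The machine halts iff $D_e$ exists. In that case $\mathit{val}_n(P)<0$ iff $P\in D_e$. ∎

## B Proof of Theorem 3

A *parity-MDP* is a finite MDP with a cost and a parity rank on each state. Its *sure cost* is the infimum of the expected mean cost over the strategies all of whose plays satisfy the parity condition. We use the following results of [3, Sections 3.1, 3.2, and 4.2].

**(a)** From $\mathcal A$ one can construct a DPW $\mathcal D$ over $2^I\times2^I\times2^O$ with the following property. It accepts $(i_t,x_t,o_t)_{t\ge0}$ iff $\mathcal A$ accepts every word $(i'_t\cup o_t)_{t\ge0}$ in which $i'_t\cap x_t=i_t\cap x_t$ for all $t$.

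**(b)** Consider a parity-MDP in which all moves of the environment have positive probability, restricted to its surely winning states. One can compute a family of disjoint end components, the maximal *good* ones, that determine the sure cost as follows. Give each state of such a component the optimal expected mean cost within that component, ignoring the ranks. Give all other states the maximal original cost plus one. The sure cost is the value of the resulting ordinary MDP. For finite-memory strategies, the same holds with the maximal *super-good* end components. Both families depend only on the graph and the ranks.

The mean cost in (b) is defined in [3] with a lower limit. The near-optimal strategies constructed there meet their bounds also with an upper limit, so the two conventions give the same sure cost.

**The parity-MDP.** We define $\mathcal M_k$ as follows. Its states record the state of $\mathcal D$, the step number modulo $k$, and the value and age of the last reading of each signal. One step of a transducer corresponds to three moves.

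1. The system chooses $x\subseteq I$. It must choose $x=I$ if the step number is divisible by $k$.
2. The environment chooses values for the signals in $x$, independently. A signal with last value $z$ and age $n$ has distribution $P^n(z,\cdot)$. In step $0$ the stationary distribution is used.
3. The system chooses an output $o$. The automaton $\mathcal D$ reads $(i,x,o)$, where $i$ is the set of signals in $x$ that received the value $1$.

Ages never exceed $k$, so $\mathcal M_k$ is finite. The ranks are those of $\mathcal D$. The state in which the environment moves has cost $3|x|$, and the other states have cost $0$. By Lemma 1, the probabilities in $\mathcal M_k$ agree with those of the input process.

**The two inequalities.** By (a), a surely winning strategy yields a transducer that realizes $\mathcal A$ and senses only signals in the chosen sets $x$. Its cost is at most that of the strategy.

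Conversely, a realizing transducer yields a strategy that copies its outputs and chooses its sensed set, enlarged to $I$ once every $k$ steps. Input sequences that agree on the chosen sets produce the same outputs, so by (a) this strategy is surely winning. Its cost exceeds that of the transducer by at most $|I|/k$.

Both translations preserve finiteness of memory. So the sure cost $v_k(P)$ of $\mathcal M_k$ satisfies the required inequalities, in each of the two versions.

**Dependence on the chain.** The graph of $\mathcal M_k$ does not depend on $P$. Its probabilities belong to $\mathbb Q(\alpha,\beta)$ and are positive on $(0,1)^2$. Hence the components in (b) do not depend on $P$ either.

Ordinary mean-cost MDPs have optimal memoryless strategies. Under a fixed memoryless strategy, the long-run frequencies of the states are obtained from linear systems that are nonsingular for every $P$. They are therefore computable elements of $\mathbb Q(\alpha,\beta)$, defined on all of $(0,1)^2$.

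Fix a starting state in each component. Choose one memoryless strategy in each component, and one in the ordinary MDP of (b). Each of these finitely many choices gives a rational function of $P$. Since the frequencies are nonnegative, $v_k$ is the minimum of these functions.

Finally, if $P$ is uncorrelated, then each signal equals $1$ with probability $\alpha$, regardless of the past. We can then omit the last values, the ages, and the forced readings from the construction. Neither translation increases the cost, and the same argument gives the sensing cost exactly. ∎
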